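# Optimal rates for parameter estimation under single-index contrast function with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the contrast between two treatments is a monotone function $g(\beta^TZ)$ with $g(0)=0$, the vector $g'(0)\beta$ measures effect modification at the decision boundary. We find its minimax estimation rate in a randomised trial with bounded outcomes, a bounded intercept and $p$ standard Gaussian covariates, of which at most $k\ge2$ enter the index. The link $g$ may have any Hölder smoothness $s>1$. Let $d=k\log(ep/k)=o(n)$. If $p$ is fixed or $k\le p^{1/2-\varepsilon}$, the rate is
$$(d/n)^{(s-1)/(2s+1)}+n^{-2s/(6s+3)}.$$
Thus the dimension enters inside the nonparametric rate, and no degree of smoothness gives a uniform rate faster than $n^{-1/3}$. The worst cases have weak effects. We therefore also find the exact rate under the restriction $g'(0)\ge\lambda$, for every $\lambda$ up to a small constant, and one estimator attains all these rates. For other $k$, the displayed rate is correct within a factor $(\log ed)^{1/4}$ if $d(\log ed)^s=o(n)$.

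**KEYWORDS** Kernel weighting; minimax lower bound; personalised medicine; sparsity

## 1. Introduction

A treatment that helps some patients may be useless or harmful to others. A trial should then tell us where the boundary between these groups lies. It should also tell us how quickly the benefit changes across the boundary, since this determines how a recommendation responds to cost or toxicity.

Methods for this problem either fit the whole outcome regression (Qian & Murphy, 2011) or work with the treatment contrast or its sign (Murphy, 2003; Kitagawa & Tetenov, 2018). In the second group, Xiong, Yu, and Shao (2017) modelled the contrast as $g(\beta^TZ)$ with an unknown increasing $g$. Their kernel-weighted equation estimates $\theta=g'(0)\beta$, which answers both questions. They stated a rate of $n^{-2/5}$ in fixed dimension and gave a maximum-norm bound for a sparse version. We ask how accurately any method can estimate $\theta$.

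Existing theory mainly concerns other targets. Feng, Ning, and Zhao (2022) and Mukherjee, Banerjee, and Ritov (2021) study the boundary alone. For single-index prediction, a dimension term is added to a univariate nonparametric term (Alquier & Biau, 2013). A coefficient scaled by the *average* slope can be estimated at rate $n^{-1/2}$ under Gaussian designs (Eftekhari, Banerjee, & Ritov, 2021). Lepski and Serdyukova (2014) estimate the regression function at a point in two dimensions. Closer to our question, Hsu and Mazumdar (2024) and Chen and Mazumdar (2026) study the direction and length of the coefficient vector under a known logistic link. Sawaya, Uematsu, and Imaizumi (2024) treat an estimated index as a mismeasured covariate, and obtain a logarithmic upper bound for the link when $p$ is proportional to $n$.

With a known index and boundary, the benchmark is the rate $n^{-(s-1)/(2s+1)}$ for a derivative (Stone, 1980). We show that it misses two obstacles, even with Gaussian covariates. First, an undetectable rotation of the index flattens the link. In sparse models with weak effects, this divides the effective sample size by $d$, even for one prespecified coefficient. Second, when $s>3$ and the effect is weak, locating the zero of the contrast can cost more than estimating a derivative. We know of no earlier minimax rate for $\theta$.

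Section 2 sets out the model and two identities. Section 3 gives the estimator and the upper and lower bounds. It also shows that the rate stated by Xiong et al. (2017) cannot hold for $\theta$ itself. Section 4 illustrates the rates, and the Appendix contains the proofs.

## 2. Model and preliminaries

We observe $n$ independent copies of $(Y,A,X)$. The treatment $A\in\{0,1\}$ is independent of $X\in\mathbb R^p$, and $\pi=P(A=1)\in(0,1)$ is known. With $Z=(1,X^T)^T$ and $\beta=(-t,u^T)^T$, the model is
$$\Delta(X)=E(Y\mid A=1,X)-E(Y\mid A=0,X)=g(\beta^TZ). \tag{1}$$
Fix $s>1$ and $L>0$, and put $m=\lceil s\rceil-1$. Let $2\le k\le p$ and $d=k\log(ep/k)$. The class $\mathcal P(\lambda)$ consists of the distributions satisfying (1) and the following conditions:

- (C1) $X\sim N(0,I_p)$ and $|Y|\le1$.
- (C2) $|t|\le1$, $\|u\|=1$, and $u$ has at most $k$ non-zero entries.
- (C3) $g$ is non-decreasing, $g(0)=0$ and $g'(0)\ge\lambda$.
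- (C4) $|g^{(j)}|\le L$ for $0\le j\le m$, and $|g^{(m)}(x)-g^{(m)}(y)|\le L|x-y|^{s-m}$.

Here $\|\cdot\|$ is the Euclidean norm. The minimax error for $\theta=g'(0)\beta$ is
$$R_n(\lambda)=\inf\Big\{r:\ \inf_{\hat\theta}\sup_{P\in\mathcal P(\lambda)}P(\|\hat\theta-\theta\|>r)\le1/5\Big\}.$$
Three remarks explain this formulation.

(1) The vector $\theta$ does not depend on how $\beta$ is scaled, because $\theta^TZ$ is the tangent to the contrast along the boundary. If the zero of $g$ is not unique, then $\theta=0$. We write $\theta_1$ for the coefficient of $X_1$.

(2) Apart from boundedness, the main effect of $X$ on $Y$ is unrestricted.

(3) Our lower bounds extend to any larger class of covariate distributions. The upper bound uses the Gaussian law.

Let $W=Y(A-\pi)/\{\pi(1-\pi)\}$, which is bounded and satisfies $E(W\mid X)=\Delta(X)$. For a unit vector $v$, write $\rho=u^Tv$ and $\sigma=(1-\rho^2)^{1/2}$. With $\zeta\sim N(0,1)$,
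$$E(W\mid v^TX=x)=G_\sigma(\rho x-t),\qquad G_\sigma(y)=Eg(y+\sigma\zeta). \tag{2}$$
An error in the direction therefore smooths the link.

Next, let $K_0$ be smooth, with $0\le K_0\le1$, $K_0=1$ on $[-1,1]$ and $K_0=0$ outside $[-2,2]$. For $T=v^TX-x$, Gaussian integration by parts gives
$$E\big[W\{K_0(T/h)X-h^{-1}K_0'(T/h)v\}\big]=a_hu,\qquad a_h=E\{g'(\beta^TZ)K_0(T/h)\}. \tag{3}$$
This is a local form of the identity of Brillinger (1982). It recovers the direction without smoothing bias.

## 3. Methodology and theory

Split the sample into three parts of size $\lfloor n/3\rfloor$, with averages denoted by $\mathbb P_1,\mathbb P_2,\mathbb P_3$. For a large constant $B\ge1$, put
$$w=(Bd/n)^{1/(2s+1)},\qquad b=(B/n)^{1/(2s+1)}.$$
Let $\|x\|_*$ be the Euclidean norm of the $\min(2k,p)$ entries of $x$ that are largest in absolute value. The constants $C_1$ and $c_2$ below are chosen in the Appendix.

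*Step 1.* Let $\mathcal N_j$ be a maximal $2^{-j}$-separated set of vectors $\beta$ satisfying (C2). Let $j_0$ be the least $j$ with $2^{-j}\le(d/n)^{1/2}$. Choose $\tilde\beta=(-\tilde t,\tilde v^T)^T$ to maximise the empirical value $\mathbb P_1\{WI(\gamma^TZ>0)\}$ over $\gamma\in\mathcal N_{j_0}$, as in Kitagawa and Tetenov (2018).

*Step 2.* Put $T=\tilde\beta^TZ$. For $h\in\mathcal H=\{w,2w,4w,\dots\}\cap(0,1]$, compute
$$S_h^\pm=\pm\mathbb P_2\{WI(0<\pm T\le h)\},\qquad M_h=\mathbb P_2\big[W\{K_0(T/h)X-h^{-1}K_0'(T/h)\tilde v\}\big].$$
Write $\hat a_h=\tilde v^TM_h$ and $M_h^\perp=M_h-\hat a_h\tilde v$. Let $\hat h$ be the largest $h$ such that
$$\min(S_h^+,S_h^-)\ge C_1h^{s+1}\quad\text{and}\quad\|M_h^\perp\|_*\le h\hat a_h. \tag{4}$$
Let $\hat v$ maximise $v^TM_{\hat h}$ over unit vectors with at most $k$ non-zero entries.

*Step 3.* Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. With $\phi$ the standard normal density, put
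$$\hat f(x)=b^{-1}\mathbb P_3\big[WK\{(x-\hat v^TX)/b\}/\phi(\hat v^TX)\big].$$
Let $\hat x$ be the smallest zero of $\hat f$ in $[\tilde t-\hat h,\tilde t+\hat h]$, and let $\hat\lambda$ be $\hat f'(\hat x)$ truncated to $[0,(\hat h/c_2)^{s-1}]$. The estimator is
$$\hat\theta=\hat\lambda\,(-\hat x,\hat v^T)^T,$$
with $\hat\theta=0$ if $\hat h$ or $\hat x$ does not exist.

The first test in (4) confirms a change of sign within the window. The second confirms that the smoothing in (2) is not much wider than the window. The estimator uses $s$, $L$ and $k$, but not $\lambda$. Step 1 is an exhaustive search, and we make no claim of computational efficiency.

To state the rate, let $\nu=\min(s-1,2)$ and $\ell_\lambda=\max\{\lambda^{1/(s-1)},(d/n)^{1/(2s+1)}\}$. Define $r_n(\lambda)=r_1+r_2+r_3+r_4$, where
$$r_1=n^{-\frac{s-1}{2s+1}},\qquad r_2=\min\Big\{n^{-\frac{2s}{6s+3}},\ n^{-\frac s{2s+1}}\lambda^{-1/2}\Big\},$$
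$$r_3=\ell_\lambda^{s-1}\Big(\frac d{n\ell_\lambda^{2s+1}}\Big)^{\nu/2},\qquad r_4=\Big(\frac d{n\ell_\lambda}\Big)^{1/2}.$$
These are the costs of differentiation, of locating the zero, of the smoothing in (2), and of estimating the direction. Each is non-increasing in $\lambda$, and $r_2\le r_1$ when $s\le3$.

**Theorem 3.1:** *For every $\alpha\in(0,1)$, there are positive constants $B$, $C$ and $c$, depending only on $s,L,\pi,\alpha$ and the kernels, such that the following holds. If $d\le cn$, then every $P\in\mathcal P(0)$ satisfies*
$$P\{\|\hat\theta-\theta\|\le C\,r_n(g'(0))\}\ge1-\alpha.$$

The next result covers the dimensions considered by Xiong et al. (2017), in both their low- and high-dimensional settings.

**Theorem 3.2:** *Suppose that $p\le p_0$ or $k\le p^{1/2-\varepsilon}$, where $p_0$ and $\varepsilon>0$ are fixed. There are constants $\lambda_0,c>0$ such that, for $d\le cn$ and $0\le\lambda\le\lambda_0$:*

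*(i) $R_n(\lambda)\ge c\,r_n(\lambda)$, and hence $R_n(\lambda)\asymp r_n(\lambda)$.*

*(ii) The minimax error for the single coefficient $\theta_1$ is at least $c(r_1+r_2+r_3)$.*

*(iii) In particular,*
$$R_n(0)\asymp(d/n)^{(s-1)/(2s+1)}+n^{-2s/(6s+3)},$$
*and this is also the minimax rate over $\mathcal P(0)$ for $\theta_1$ and for the maximum norm.*

The proof uses a sparse mixture prior, a device familiar from testing (Baraud, 2002) and from inference on one regression coefficient (Cai & Guo, 2017). Here the mixture makes a steep link with a rotated index look like a flatter link with an unrotated index.

For larger $k$, that rotation becomes detectable. A different construction shows that the dependence on $d$ persists.

**Theorem 3.3:** *There is $c>0$ such that, for all $2\le k\le p$ with $d(\log ed)^s\le cn$,*
$$R_n(0)\ge c\Big\{\frac d{n(\log ed)^{1/2}}\Big\}^{(s-1)/(2s+1)}+c\,n^{-2s/(6s+3)}.$$
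*Thus $r_n(0)$ is the minimax rate within a factor of order $(\log ed)^{1/4}$.*

We do not close this logarithmic gap, or determine $R_n(\lambda)$ for $\lambda>0$ outside the range of Theorem 3.2.

A uniform lower bound need not contradict a limit theorem at a fixed distribution. We therefore record the following consequence of the classical two-point argument.

**Theorem 3.4:** *Fix $p$. For any sequence of estimators, there is a distribution, not depending on $n$, that satisfies (1), (C1) and (C2), has $g(0)=0$, $g'>0$ and three bounded continuous derivatives of $g$, and for which*
$$\limsup_{n\to\infty}P\big(|\hat\theta_1-\theta_1|>n^{-2/7}/\log n\big)\ge1/4.$$

With $h=n^{-1/4}$, Theorem 3.1(ii) of Xiong et al. (2017) would give an error of order $n^{-3/8}$, so it cannot hold as stated. The limiting Jacobian in their proof is a second-moment matrix of $Z$ on the hyperplane $\beta^TZ=0$, and it annihilates $\beta$. This objection concerns the length of $\theta$. It does not apply to the coefficient ratios reported in their simulations.

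## 4. Illustration

For $s=3$, the smoothness used in the proof of Xiong et al. (2017), Theorem 3.2 gives
$$R_n(\lambda)\asymp n^{-2/7}+\frac dn\,\bar\lambda^{-5/2}+\Big(\frac dn\Big)^{1/2}\bar\lambda^{-1/4},\qquad\bar\lambda=\max\{\lambda,(d/n)^{2/7}\}.$$
When $\lambda$ is a positive constant, this is the additive rate $n^{-2/7}+(d/n)^{1/2}$. The middle term exceeds the last once $\lambda<(d/n)^{2/9}$, so it matters well before the effect becomes too weak to estimate. Table 1 shows that each of $r_1,\dots,r_4$ is needed.

**Table 1.** Order of $R_n(\lambda)$ and a dominant term.

| $s$ | Dimension | $\lambda=0$ | $\lambda=n^{-1/8}$ | $\lambda=\lambda_0$ |
|---|---|---|---|---|
| 3 | $p$ fixed | $n^{-2/7}$ ($r_1$) | $n^{-2/7}$ ($r_1$) | $n^{-2/7}$ ($r_1$) |
| 3 | sparse, $d\asymp n^{1/2}$ | $n^{-1/7}$ ($r_3$) | $n^{-3/16}$ ($r_3$) | $n^{-1/4}$ ($r_4$) |
| 4 | $p$ fixed | $n^{-8/27}$ ($r_2$) | $n^{-1/3}$ ($r_1$) | $n^{-1/3}$ ($r_1$) |
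| 4 | sparse, $d\asymp n^{1/2}$ | $n^{-1/6}$ ($r_3$) | $n^{-11/48}$ ($r_4$) | $n^{-1/4}$ ($r_4$) |

## Appendix

Unnumbered constants $c,C>0$ may change between occurrences. They do not depend on $n,p,k,\lambda$ or the distribution, nor on $B$ unless this is stated. For $g$ satisfying (C3) and (C4), define the local scale
$$\ell=\max_{1\le j\le m}|g^{(j)}(0)|^{1/(s-j)}.$$
Then $\ell\le C$ and $g'(0)\le\ell^{s-1}$.

**Lemma A.1:** *There is $c_1\in(0,1]$ such that:*

*(a) $|g^{(j)}(y)|\le C(\ell+|y|)^{s-j}$ for $1\le j\le m$, and $|g(y)|\le C|y|(\ell+|y|)^{s-1}$.*

*(b) $g(y')-g(y)\ge c\,\ell^{s-m}(y'-y)^m$ for $-c_1\ell\le y<y'\le c_1\ell$.*

*(c) $g'(0)|y|\le C|g(y)|$ for $|y|\le c_1\ell$.*

**Proof:** Taylor's theorem gives
$$|g^{(j)}(y)-g^{(j)}(0)|\le\sum_{i=j+1}^m\ell^{s-i}|y|^{i-j}+L|y|^{s-j},$$
which proves (a).

Let $j$ attain the maximum defining $\ell$. For small $c_1$, the same bound gives $|g^{(j)}|\ge\ell^{s-j}/2$ on $[-c_1\ell,c_1\ell]$. The $j$th difference of $g$ at $y$ with step $(y'-y)/j$ thus has absolute value at least $c\ell^{s-j}(y'-y)^j$. By monotonicity, its absolute value is at most $2^j\{g(y')-g(y)\}$. This proves (b).

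Between $0$ and $y$, the Taylor polynomial of degree $m$ at zero is bounded by $|g(y)|+L|y|^s$, which is at most $C|g(y)|$ by (b). Equivalence of norms on polynomials of degree at most $m$ gives (c). □

**Lemma A.2:** *Suppose that $\sigma\le\ell$, $0<b\le\ell$, $|y|\le c_1\ell$ and $|G_\sigma(y)|\le Cb^s$. Then*
$$|G_\sigma'(y)-g'(0)|+g'(0)|y|\le C\big[b^{s-1}+\min\{b^{2s/3},b^sg'(0)^{-1/2}\}+\ell^{s-1}(\sigma/\ell)^\nu\big].$$

**Proof:** Taylor's theorem, $E\zeta=0$, (C4) and Lemma A.1(a) give
$$|G_\sigma'(y)-g'(y)|\le C\ell^{s-1}(\sigma/\ell)^\nu,\qquad|g(y)|\le C\{b^s+\ell^s(\sigma/\ell)^{\min(s,2)}\}. \tag{A1}$$
With Lemma A.1(c), this bounds $g'(0)|y|$. It remains to bound $D=|g'(y)-g'(0)|$.

If $s\le2$, then $g'(0)=\ell^{s-1}$. Hence $|y|\le C(b+\sigma)$ and $D\le C(b^{s-1}+\sigma^{s-1})$.

If $2<s\le3$, then $0\le g'(x)\le g'(0)+g''(0)x+L|x|^{s-1}$ for all $x$. It follows that $|g''(0)|\le Cg'(0)^{(s-2)/(s-1)}$, so $g'(0)\ge c\ell^{s-1}$. Therefore $D\le C\ell^{s-2}|y|\le C|g(y)|/\ell$, and (A1) suffices.

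If $s>3$, we use a local form of the inequality of Glaeser (1963). For $\Lambda=C\ell^{s-3}$, we have $|g''|\le\Lambda\ell$ and $|g'''|\le\Lambda$ on $[-2\ell,2\ell]$. For $|x|\le\ell$, expanding $0\le g'\{x-g''(x)/\Lambda\}$ yields $g''(x)^2\le2\Lambda g'(x)$. Thus the derivative of $(g')^{3/2}$ is at most $C\Lambda^{1/2}g'$ in absolute value.

Put $\mu=\max\{g'(y),g'(0)\}$. Integration from $0$ to $y$, followed by a third-order expansion of $G_\sigma(y)$, gives
$$\mu^{1/2}D\le C\Lambda^{1/2}|g(y)|\le C\Lambda^{1/2}\{b^s+\sigma^2(\Lambda\mu)^{1/2}+\Lambda\sigma^3\}.$$
Also $D\le\mu$, $\Lambda\le C$ and $\min(\mu,x\mu^{-1/2})\le x^{2/3}$. Hence
$$D\le C\min\{b^{2s/3},b^sg'(0)^{-1/2}\}+C\Lambda\sigma^2,$$
as required. □

**Lemma A.3:** *If $\ell\ge w$ and $w$ is sufficiently small, then $P(\|\tilde\beta-\beta\|>w/4)\le CB^{-1/2}$.*

**Proof:** By the formula of Plackett (1954), the rules $I(v^TX>x)$ and $I(v'^TX>x)$, for unit vectors at angle $\vartheta$, disagree with probability equal to a universal constant times
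$$\int_0^\vartheta\exp\{-x^2/(1+\cos a)\}\,da. \tag{A2}$$
Rules with thresholds $x,x'\in[-1,1]$ disagree with probability at least $c|x-x'|$, and at most $|x-x'|$ if their directions coincide. By the triangle inequality, rules $\gamma,\gamma'$ satisfying (C2) therefore disagree with probability of order $\|\gamma-\gamma'\|$.

Let $\mathcal R(\gamma)$ be the loss in value relative to $\beta$. It is the integral of $|g(\beta^TZ)|$ over the disagreement event. Discarding the slab $|\beta^TZ|\le cw$ and using Lemma A.1(b), we obtain
$$\mathcal R(\gamma)\ge cw^s\|\gamma-\beta\|\quad\text{if }\|\gamma-\beta\|\ge w/4.$$
Put $\eta=2^{-j_0}\le w/4$, and let $\gamma_0\in\mathcal N_{j_0}$ be nearest to $\beta$. On its disagreement event, $|\beta^TZ|\le|(\gamma_0-\beta)^TZ|$. The Cauchy–Schwarz inequality gives $\mathcal R(\gamma_0)\le C\eta^{3/2}\le C(d\eta/n)^{1/2}$.

For $-2\le i\le j_0$, let $U_i$ be the maximum of
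$$\big|(\mathbb P_1-E)[W\{I(\gamma^TZ>0)-I(\beta^TZ>0)\}]\big|$$
over $\gamma\in\mathcal N_{j_0}$ with $\|\gamma-\beta\|\le2^{-i}$. Chain each $\gamma$ through successive nearest points of $\mathcal N_{j_0-1},\dots,\mathcal N_i$ and then to $\beta$. At level $j$ there are at most
$$\binom pk(C2^{j-i})^{k+1}\le e^{Cd(j-i+1)}$$
links, with bounded summands of variance at most $C2^{-j}$. By Bernstein's inequality, their expected maximum is at most $C\{(2^{-j}x_j)^{1/2}+x_j\}$, where $x_j=d(j-i+1)/n\le C2^{-j}$. Summation gives $EU_i\le C(d2^{-i}/n)^{1/2}$.

If $\|\tilde\beta-\beta\|$ exceeds $w/4$ and lies in $(2^{-i-1},2^{-i}]$, then $cw^s2^{-i}\le\mathcal R(\gamma_0)+2U_i$. Apply Markov's inequality and sum over $2^{-i}\ge w/4$. The total is at most $C\{d/(nw^{2s+1})\}^{1/2}=CB^{-1/2}$. □

**Proof of Theorem 3.1:** We choose $C_1$, $c_2$, a large constant $C_0$, and $B$, in this order. We then take $d/n$ small enough that $w$ is small.

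*Sampling error in Step 2.* Condition on $\tilde\beta$. Put $\rho=u^T\tilde v$, $u^\perp=u-\rho\tilde v$ and $\sigma=\|u^\perp\|=\|u^\perp\|_*$. Define
$$N_h=|S_h^+-ES_h^+|+|S_h^--ES_h^-|+h|\hat a_h-\rho a_h|+\|M_h^\perp-a_hu^\perp\|_*.$$
By (3) and direct variance bounds, the first three terms have expectation at most $C(h/n)^{1/2}$.

For the last term, $M_h^\perp=\mathbb P_2\{WK_0(T/h)X^\perp\}$, where $X^\perp=X-\tilde v\tilde v^TX$ is Gaussian and independent of $T$. Symmetrise, and remove the bounded factors $W_i$ by the contraction principle. Given the $T_i$, the remaining sum has the law of $\{\sum_iK_0(T_i/h)^2\}^{1/2}X^\perp$. Since $E\|X^\perp\|_*\le E\|X\|_*\le Cd^{1/2}$, we obtain $EN_h\le C(dh/n)^{1/2}$.

By Markov's inequality, with probability at least $1-CB^{-1/2}$,
$$N_h\le h^{s+1}\ \ (h\in\mathcal H),\qquad N_h\le(Bdh/n)^{1/2}\ \ (h\in\mathcal H\cap[c_2\ell,\ell]). \tag{A3}$$
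The first union bound is a geometric sum, and the second has a bounded number of terms. We work on this event.

*The selected window is not too large.* Put $y_0=\rho\tilde t-t$ and $F(x)=E(W\mid T=x)=G_\sigma(\rho x+y_0)$. Suppose the first test in (4) holds. Then $F$ is at least $(C_1-1)h^s$ somewhere in $(0,h]$ and at most $-(C_1-1)h^s$ somewhere in $[-h,0)$. Monotonicity forces $\rho>0$ and $\pm F(\pm h)\ge(C_1-1)h^s$. For large $C_1$,
$$\rho a_h=E\{F'(T)K_0(T/h)\}\ge c\{F(h)-F(-h)\}\ge4h^s. \tag{A4}$$
If the second test also holds, then $a_h\sigma\le h\rho a_h+2h^{s+1}$, so $\sigma\le2h$. When $y_0\le0$, Lemma A.1(a) now gives
$$(C_1-1)h^s\le F(h)\le Eg(h+2h|\zeta|)\le Ch(\ell+h)^{s-1}.$$
When $y_0>0$, use $-F(-h)$ instead. For large $C_1$, we conclude that $\hat h\le c_1\ell/4$ whenever $\hat h$ exists.

*The case $\ell<C_0w$.* The truncation in Step 3 gives $\|\hat\theta\|+\|\theta\|\le Cw^{s-1}$. At $\lambda=g'(0)$ we have $\ell_\lambda\le C_0w$, so this is at most $Cr_3$, with $C$ depending on $B$.

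From now on assume $\ell\ge C_0w$. By Lemma A.3, we may also assume $\|\tilde\beta-\beta\|\le w/4$.

*The selected window is not too small.* For any unit vector $v$ with $\|v-u\|\le w/4$, (2) and Lemma A.1(a) give
$$|E(W\mid v^TX=\tilde t+x)-g(x)|\le C\ell^{s-1}w,\qquad|x|\le\min(\ell,1). \tag{A5}$$
Thus, for $h\in\mathcal H$ with $h\le c_1\ell$,
$$ES_h^\pm\ge h(c\ell^{s-m}h^m-C\ell^{s-1}w).$$
Take $c_2$ small and then $C_0$ large. There is then an $h\in\mathcal H\cap[c_2\ell,2c_2\ell]$ with $ES_h^\pm\ge(C_1+1)h^{s+1}$. It passes the first test, so (A4) holds. As $\sigma\le h\rho/2$,
$$\|M_h^\perp\|_*\le h\rho a_h/2+h^{s+1}\le h(\rho a_h-h^s)\le h\hat a_h.$$
It passes the second test as well. Therefore $c_2\ell\le\hat h\le c_1\ell/4$.

*The direction.* At $h=\hat h$, write $M_h=(\hat a_h/\rho)u+e$, where
$$e=(M_h^\perp-a_hu^\perp)+\rho^{-1}(\rho a_h-\hat a_h)u^\perp.$$
Then $\|e\|_*\le N_h$ and $\hat a_h\ge3h^s$. The inequality $(\hat v-u)^TM_h\ge0$ implies
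$$(\hat a_h/\rho)\|\hat v-u\|^2/2\le\|\hat v-u\|\,\|e\|_*.$$
By (A3),
$$\|\hat v-u\|\le w(w/\hat h)^{s-1/2}\le C\ell(w/\ell)^{s+1/2}. \tag{A6}$$
In particular, $\|\hat v-u\|\le w/4$ for large $C_0$.

*The slope and the intercept.* Condition on the first two subsamples. Let $\rho$ and $\sigma$ now refer to $\hat v$, and put $f(x)=G_\sigma(\rho x-t)$ and $\mathcal I=[\tilde t-\hat h,\tilde t+\hat h]$. By (A5) and Lemma A.1(b), $\pm f(\tilde t\pm\hat h)\ge c\ell^s$. Hence $f$ has a zero $x_0\in\mathcal I$.

For $x\in\mathcal I$, both $|\rho x-t|$ and $\sigma$ are at most $c_1\ell/2$. Apply Lemma A.1(b) on $|\zeta|\le1$, and monotonicity elsewhere, to get
$$|f(x)|\ge c\ell^{s-m}|x-x_0|^m. \tag{A7}$$

For $j=0,1$, the bias of $\hat f^{(j)}$ is at most $Cb^{s-j}$. For $j=0,1,2$, its variance on $[-3,3]$ is at most $C/(nb^{2j+1})=Cb^{2s-2j}/B$. On an interval of length $b$, any smooth function $H$ satisfies
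$$\sup H^2\le2b^{-1}\int H^2+2b\int(H')^2.$$
Apply this to $\hat f^{(j)}-E\hat f^{(j)}$ on the intervals at distance $ib$ from $x_0$, $i=0,1,\dots$. Use Chebyshev's inequality with threshold $(1+i)b^{s-j}$ and sum over $i$. With probability at least $1-C/B$,
$$|\hat f^{(j)}(x)-f^{(j)}(x)|\le Cb^{s-j}(1+|x-x_0|/b),\qquad x\in\mathcal I,\ j=0,1. \tag{A8}$$

Since $b\le\ell/C_0$, the function $\hat f$ changes sign on $\mathcal I$, and $\hat x$ exists. If $|\hat x-x_0|>b$, then (A7) and (A8) imply $(\ell/b)^{s-m}\le C$, which is false for large $C_0$. Hence $|\hat x-x_0|\le b$. With $y=\rho\hat x-t$,
$$|G_\sigma(y)|\le Cb^s,\qquad|\hat f'(\hat x)-\rho G_\sigma'(y)|\le Cb^{s-1}.$$

Truncation cannot increase the error, because $g'(0)\le(\hat h/c_2)^{s-1}$. Also $|\hat x-t|\le|y|+2(1-\rho)$ and $1-\rho\le\sigma\le\|\hat v-u\|$. Lemma A.2 and (A6) yield
$$\|\hat\theta-\theta\|\le C\Big[b^{s-1}+\min\{b^{2s/3},b^sg'(0)^{-1/2}\}+\ell^{s-1}(w/\ell)^{\nu(s+1/2)}+\ell^s(w/\ell)^{s+1/2}\Big].$$
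The last two terms decrease in $\ell$, and $\ell\ge\ell_\lambda$ at $\lambda=g'(0)$. The bound is thus at most $Cr_n(g'(0))$, with $C$ depending on $B$. The total failure probability is at most $CB^{-1/2}$, which is at most $\alpha$ for large $B$. □

**Proof of Theorem 3.2:** We use Le Cam's method. Suppose two priors give sample distributions within total variation distance $1/2$, and their targets are separated by more than $2r$. Then any estimator errs by more than $r$ with probability at least $1/4$ under one of the priors. A chi-squared divergence of at most one is sufficient.

For functions $f_0$ and $\Delta$ of $X$, both bounded by $1/2$, let
$$Y=(A-1/2)\{f_0(X)+\xi\},\qquad\xi\in\{-1,1\},\qquad E(\xi\mid X,A)=\Delta(X)-f_0(X).$$
Then $|Y|\le1$ and the contrast is $\Delta$. Let $Q$ be the law with $\Delta=f_0$. One observation has likelihood ratio $1+\xi(\Delta-f_0)$ relative to $Q$. For $N$ observations, the likelihood ratios therefore satisfy
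$$E_Q(\mathcal L_\Delta\mathcal L_{\Delta'})=(1+\langle\Delta-f_0,\Delta'-f_0\rangle)^N. \tag{A9}$$
The inner product, and the norm $\|\cdot\|_2$, are those of $L_2\{N(0,I_p)\}$.

All links below carry a small factor $c_0$, which ensures (C4) and the required boundedness. Constants multiplying $c_0^2$ do not depend on $c_0$. We take $\lambda_0=c_0/5$ and now set $b=n^{-1/(2s+1)}$.

*The term $r_1$.* Let $\Psi(y)=\int\sin(yz)\varphi(z)\,dz$, where $\varphi\ge0$ is smooth, non-zero and supported in $[1,2]$. Then $\Psi$ is an odd Schwartz function with $\Psi'(0)>0$. Scale it so that $|\Psi'(y)|\le1/\{2(1+y^2)\}$. Compare
$$f_0=c_0\arctan X_1,\qquad\Delta=f_0+c_0b^s\Psi(X_1/b).$$
Both give distributions in $\mathcal P(\lambda)$, and $n\|\Delta-f_0\|_2^2\le Cc_0^2$. By (A9), the chi-squared divergence is at most one. The values of $\theta_1$ differ by $cb^{s-1}=cr_1$.

*The term $r_2$.* We may assume $s>3$. Put $t=\max\{(\lambda/c_0)^{1/2},b^{s/3}\}$. If $t>b/2$, then $r_2\le Cr_1$ for large $n$, so assume $t\le b/2$. Let $F$ be smooth, increasing and bounded, with bounded derivatives and $F(x)=x^3$ on $[-1,1]$. Compare
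$$f_0=c_0\{F(X_1)-t^3\},\qquad\Delta=f_0-c_0b^sK_0(X_1/b).$$
The second contrast is increasing, since $3x^2>Cb^{s-1}$ wherever $K_0'(x/b)\ne0$. The two zeros are $t$ and $t_1=(t^3+b^s)^{1/3}\le b$. The slopes there are $3c_0t^2$ and $3c_0t_1^2$. Both are at least $\lambda$, and they differ by at least $cb^s/t\ge cr_2$. Again $n\|\Delta-f_0\|_2^2\le Cc_0^2$.

These two bounds hold for all $k$ and $p$. If $p\le p_0$, then $r_3+r_4\le Cr_1$, and nothing more is needed. Now assume $k\le p^{1/2-\varepsilon}$.

*The terms $r_3$ and $r_4$.* Put $k'=k-1$ and $q=\lfloor(p-1)/k'\rfloor\ge p/(2k)$. Take $k'$ disjoint groups of $q$ coordinates from $\{2,\dots,p\}$. In each group, independently and uniformly choose one coordinate and one sign. Let $v$ have entries $\pm(k')^{-1/2}$ at the chosen coordinates and zero elsewhere. With $e_1$ the first coordinate vector, set
$$u_v=\rho e_1+\sigma v,\qquad\rho=(1-\sigma^2)^{1/2}. \tag{A10}$$

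Let $l=(5/c_0)^{1/(s-1)}\ell_\lambda\le1$, and define $\sigma$ by $n\sigma^2l^{2s-1}=d$. Then $\sigma\le\min(l,1/2)$. With $\Phi$ the standard normal distribution function and $J=\Phi-1/2$, take
$$g(y)=c_0\{l^sJ(y/l)+\sigma^sJ(y/\sigma)\},\qquad\Delta_v=g(u_v^TX),\qquad f_0=G_\sigma(\rho X_1).$$
Here
$$G_\sigma(y)=c_0\big[l^sJ\{y/(l^2+\sigma^2)^{1/2}\}+\sigma^sJ\{y/(2^{1/2}\sigma)\}\big].$$
All these contrasts have slope at least $c_0l^{s-1}/5\ge\lambda$ at their boundaries, so they give distributions in $\mathcal P(\lambda)$. Between $\Delta_v$ and $f_0$, the coefficient $\theta_1$ differs by
$$\rho\{g'(0)-G_\sigma'(0)\}\ge c(l^{s-3}\sigma^2+\sigma^{s-1})\ge cr_3.$$
The remaining coefficients differ in norm by $\sigma g'(0)\ge cr_4$.

Since $f_0=E(\Delta_v\mid X_1)$, the Gaussian Poincaré inequality gives
$$\|\Delta_v-f_0\|_2^2\le\sigma^2Eg'(\zeta)^2\le Cc_0^2d/n.$$
Expand $\Delta_v-f_0$ in Hermite polynomials of $v^TX$, conditionally on $X_1$. There is no constant term, and the term of degree $j$ has correlation $(v^Tv')^j$ with its counterpart for $v'$. Hence
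$$|\langle\Delta_v-f_0,\Delta_{v'}-f_0\rangle|\le Cc_0^2(d/n)|v^Tv'|.$$

For independent $v$ and $v'$, the quantity $k'|v^Tv'|$ is at most their number of shared coordinates, which is binomial with parameters $(k',1/q)$. Also $d\le4k'\log p$. By (A9), with $a=Cc_0^2$, the mixture satisfies
$$1+\chi^2\le\{1+(p^a-1)/q\}^{k'}\le\exp\{2p^{-2\varepsilon}(p^a-1)\}.$$
Since $p^a-1\le ap^a\log p$, this is at most $2$ for all $p$ once $c_0$ is small. This proves (i) and (ii).

At $\lambda=0$ we have $r_1+r_4\le2r_3$. Part (iii) then follows from (ii) and Theorem 3.1. □

**Proof of Theorem 3.3:** The bounds $r_1$ and $r_2$ hold for all $k$, so we need only the first term, and may assume that $d$ exceeds a large constant. Put $\kappa=8(\log d)^{1/2}$, redefine $b$ by $n\kappa b^{2s+1}=d$, and use the prior (A10) with $\sigma=\kappa b$. The condition on $d$ ensures $\sigma\le1/2$. Consider the links
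$$g_i(y)=c_0b^s\{\arctan(y/b)+i\Psi(y/b)\},\qquad i=0,1.$$
Whatever $v$ is, their values of $\theta_1$ are two fixed numbers at distance at least $cb^{s-1}$. It suffices to show that the two mixtures are within total variation distance $1/2$.

*Inner products.* Take $f_0=g_0(X_1)$, $\psi=g_1-g_0$ and $D_{i,v}=g_i(u_v^TX)-f_0$. Integrating (A2) against $g_0'$ gives $E|D_{0,v}|\le Cc_0b^s\sigma$. Since $|D_{0,v}|\le Cc_0b^s$ and $E\psi(\zeta)^2\le Cc_0^2b^{2s+1}$,
$$\|D_{i,v}\|_2^2\le Cc_0^2d/n. \tag{A11}$$

Suppose $v^Tv'\le3/4$. Any two of $u_v,u_{v'},e_1$ then have inner product $\varrho\ge1/2$ with $1-\varrho^2\ge\sigma^2/4$. Two integrations by parts give
$$|E\Psi(y+a\zeta)|=\Big|\int\sin(yz)\varphi(z)e^{-a^2z^2/2}dz\Big|\le\frac{Ce^{-a^2/4}}{1+y^2}.$$
For such a pair $u,u'$ and any function $|F|\le Cb^s$, conditioning on $u'^TX$ yields
$$|E\{\psi(u^TX)F(u'^TX)\}|\le Cb^{2s+1}e^{-\kappa^2/16}.$$
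Consequently, for $i,j\in\{0,1\}$,
$$|\langle D_{i,v},D_{j,v'}\rangle-\langle D_{0,v},D_{0,v'}\rangle|\le Cd^{-4}(d/n). \tag{A12}$$

*Changing one block.* Divide the sample into $\lceil d\rceil$ blocks of size at most $2n/d$. In the manner of Lindeberg's replacement argument, change $g_0$ to $g_1$ one block at a time, with a single draw of $v$ shared by all blocks.

Two consecutive mixtures give the same joint law to $v$ and the data $\mathcal D$ outside the block being changed. Given $\mathcal D$, draw $v$ and $v'$ independently from their common posterior. If the block has $N$ observations, the Cauchy–Schwarz inequality and (A9) bound the distance between these mixtures by $(E\Gamma)^{1/2}$, where
$$\Gamma=\sum_{i,j=0}^1(-1)^{i+j}(1+\langle D_{i,v},D_{j,v'}\rangle)^N.$$
By (A11), $|\Gamma|\le C$ always. By (A12), $|\Gamma|\le Cd^{-4}$ when $v^Tv'\le3/4$.

To bound the probability of the complementary event, regard $v$ as the true parameter and $v'$ as a posterior draw. Replace $\mathcal D$ by data from $Q$, keeping the same rule for drawing $v'$. Then $v$ and $v'$ are independent. The number of groups in which they have the same coordinate and sign is binomial with parameters $(k',1/(2q))$. Chernoff's bound gives $v^Tv'>3/4$ probability at most $\exp\{-ck'\log(2q)\}\le e^{-cd}$, with $c$ universal.

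By (A9) and (A11), the density of the original law relative to this one has second moment at most $\exp(Cc_0^2d)$. For small $c_0$, the Cauchy–Schwarz inequality bounds the original probability by $e^{-cd/4}$.

Summing over the blocks, the total variation distance is at most $Cd(d^{-4}+e^{-cd/4})^{1/2}$. This is below $1/2$ for large $d$. □

**Proof of Theorem 3.4:** Let $n_j=\lceil\exp(4^j)\rceil$ and $b_j=n_j^{-1/7}$. For independent fair bits $\omega_1,\omega_2,\dots$, put
$$g_\omega(y)=c_0\Big\{\arctan y+\sum_{j\ge1}\omega_j2^{-j}b_j^3\Psi(y/b_j)\Big\}.$$
The series and its first three derivatives converge uniformly, and $g_\omega'>0$. Use the outcome model above with $f_0=0$ and $\Delta=g_\omega(X_1)$.

Changing $\omega_j$ gives a chi-squared divergence of at most $Cc_0^2/n_j$ per observation. The two laws of a sample of size $n_j$ are thus within total variation distance $1/2$. The same change moves $\theta_1$ by $c2^{-j}n_j^{-2/7}$, which exceeds $2n_j^{-2/7}/\log n_j$ for large $j$.

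By Le Cam's method, the error probability at $n=n_j$, averaged over $\omega$, is at least $1/4$ for all large $j$. The reverse Fatou lemma then gives one $\omega$ for which its limit superior is at least $1/4$. □
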